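\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Which Numbers Replace the Golden Ratio?\\
Error Exponents of Static Quantized\\ Min-Sum Polar Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inan and Telatar showed that three-level successive cancellation decoding of polar codes has error probability $2^{-N^{\beta+o(1)}}$ with $\beta=\frac12\log_2\phi$, where $\phi$ is the golden ratio. We ask which numbers can take the place of $\phi$. We consider decoders that combine the min-sum rule with one fixed, symmetric, monotone, finite-level quantizer, on finite-output symmetric channels with finite log-likelihood ratios. For this class the answer is exactly the set of weak Perron numbers in $(1,2)$. The exponent can depend on the code rate. It is always a finite step function of the rate, and we determine all step functions that occur. If the quantizer leaves its own levels unchanged, as saturating fixed-point arithmetic does, the exponent is $\frac12\log_2\phi$ for every word length and every positive rate below the decoder's threshold.
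\end{abstract}

\section{Introduction}

A polar code of length $N=2^n$ turns $N$ uses of a binary-input memoryless symmetric (BMS) channel into synthetic channels indexed by $\{+,-\}^n$ \cite{Arikan}. Its successive cancellation (SC) decoder combines log-likelihood ratios (LLRs) in pairs, by addition at a $+$ step and by the check-node operation $\boxplus$ at a $-$ step. With exact arithmetic, the block error probability at any positive rate below capacity is $2^{-N^{\beta+o(1)}}$ with $\beta=1/2$ \cite{ArikanTelatar}. We call $\beta$ the \emph{exponent}.

Hardware decoders typically replace $\boxplus$ by the min-sum rule and keep messages in a finite set \cite{Leroux}. The first change alone can cost rate, but Chisnevski, Tal and Shamai showed that exponent $1/2$ remains achievable at positive rates \cite{CTS}. The second change affects the exponent. Hassani and Urbanke proved that the three-level decoder polarizes with exponent at least $\frac12\log\frac32$ \cite{HU}, and Inan and Telatar found its exact value $\frac12\log\phi$, $\phi=\frac{1+\sqrt5}2$ \cite{IT}. For larger alphabets, \cite{IT} gives a weak form of polarization, and special procedures that reproduce the three-level dynamics.

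Thus each $+$ step multiplies the logarithm of the error probability by about $2$ under exact arithmetic, and by about $\phi$ with three levels. \emph{Which factors are possible for a fixed quantizer?} We answer this for min-sum decoders with a static, odd, nondecreasing quantizer, on finite-output BMS channels with finite LLRs. In this setting we prove the following.

\begin{itemize}
\item[(i)] Almost every sequence of synthetic channels either becomes useless or has exponent $\frac12\log\lambda$, where $\lambda$ is one of finitely many weak Perron numbers in $(1,2)$ computable from the quantizer (Theorem~\ref{thm:main}). The exponent of the block error probability is a step function of the rate (Corollary~\ref{cor:block}).
\item[(ii)] If $Q\circ Q=Q$, then $\lambda=\phi$. Hence a longer fixed word length does not improve the exponent of a saturating decoder (Theorem~\ref{thm:golden}).
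\item[(iii)] Every weak Perron number in $(1,2)$ occurs. For integer channel labels, it can be obtained at any positive rate below the threshold of the unquantized min-sum decoder (Theorem~\ref{thm:one}). Moreover, every step function allowed by (i) occurs for some quantizer and channel (Theorem~\ref{thm:all}).
\end{itemize}

Several earlier results are close in spirit. Saturation is known to affect the doubly exponential convergence of LDPC decoding \cite{KRI}. Kanoria and Montanari bounded the error decay of fixed finite-alphabet rules on relay trees, which have no $-$ steps \cite{KM}; the linear test vector of Lemma~\ref{lem:block} comes from their analysis. Growth rates of minima of nonnegative matrices are understood \cite{Bondarenko,AGGG}, and Lemma~\ref{lem:growth}(ii) is an instance of that theory. Our classification parallels those of Lind for shifts of finite type \cite{Lind}, which we use, and of Thurston for interval maps \cite{Thurston}.

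\section{Notation}

Logarithms are binary. We write $\wedge$ and $\vee$ for minimum and maximum, $\one$ for the all-one vector, and $\Delta_y$ for the point mass at $y$. Vector inequalities are coordinatewise. For a law $\mu$, expressions such as $\mu(Y\le y)$ refer to $Y\sim\mu$, and $Y'$ is an independent copy of $Y$.

A \emph{Perron number} is a real algebraic integer $\lambda\ge1$ that exceeds the modulus of each of its other conjugates. A \emph{weak Perron number} is a positive number some positive integer power of which is a Perron number. Examples are $\phi$ and $2^{p/q}$ for positive integers $p,q$. We use Lind's theorem \cite{Lind}: \emph{a positive number is the spectral radius of a square matrix with nonnegative integer entries if and only if it is a weak Perron number.}

\section{Static Min-Sum Procedures}

\begin{definition}[Quantizers and noisy channels]
A quantizer is an odd nondecreasing function $Q:\mathbb R\to\cL$, where $\cL=-\cL$ is a finite set of reals, called levels. We do not require $Q$ to be onto. A channel is a law $\mu$ on $\cL$, representing $W(y|0)=\mu(y)$ and $W(y|1)=\mu(-y)$. It is noisy if $\mu(y)>0$ implies $\mu(-y)>0$.
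\end{definition}

A channel is noisy exactly when its LLRs are finite. The labels $y$ need not equal these LLRs. By symmetry we may condition on the all-zero codeword, and the decoder's messages then evolve by
\begin{equation}\label{eq:update}
Y^+=Q(Y+Y'),\quad Y^-=\sign(YY')\,(|Y|\wedge|Y'|).
\end{equation}
Both updates preserve noisiness. After the levels are scaled by a large constant, $Y^-$ is a fixed quantization of $Y\boxplus Y'$ \cite[Lemma~1]{IT}, so \eqref{eq:update} is a pair of static procedures in the sense of \cite{IT}. The three-level decoder is $Q=\sign$.

Only the values of $Q$ on $\cL+\cL$ matter. We may therefore first round the argument of $Q$ to the nearest point of $\cL+\cL$, with ties away from zero. This makes $Q$ constant near each such point, and meets the continuity convention of \cite{IT}.

Let $S_1,S_2,\ldots$ be independent and uniform on $\{+,-\}$, with natural filtration $(\cF_n)$. Let $\mu_n$ be the law obtained from $\mu_0=\mu$ by the steps $S_1,\ldots,S_n$, and let $w_n$ count the $+$ steps among them. With fair tie-breaking, the corresponding synthetic channel has error probability
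$$P_e(\mu_n)=\mu_n(Y<0)+\tfrac12\mu_n(0).$$
We denote by $P_B(N,R)$ the least block error probability of this SC decoder over information sets of size at least $NR$.

\begin{definition}[Barriers and stable levels]
A level $b\ge0$ is a barrier if $Q(2b)\le b$. A barrier $b>0$ is stable if
\begin{equation}\label{eq:stable}
Q(b+y)>y\quad\text{for all }y\in\cI_b\triangleq\cL\cap[-b,b).
\end{equation}
\end{definition}

Condition \eqref{eq:stable} is automatic for $y<0$. Applied to the largest $y\in\cI_b$, it shows that a stable level satisfies $Q(2b)=b$.

Fix a stable $b$. A pair of levels $u,v\in[-b,b]$ is \emph{admissible} for $y\in\cI_b$ if $Q(u+v)\le y$. The pair $(-b,-b)$ is always admissible, and $(b,b)$ never is. For $a\in[0,\infty]^{\cI_b}$, put $a_b=0$ and define
\begin{equation}\label{eq:T}
(T_ba)_y\triangleq\min\{a_u+a_v:(u,v)\text{ admissible for }y\}.
\end{equation}
The map $T_b$ is monotone and positively homogeneous, and $\one\le T_b\one\le2\cdot\one$. It will describe the effect of a $+$ step on the vector $(-\log\mu(Y\le y))_y$ when $\mu$ is close to $\Delta_b$.

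A \emph{selection} is a choice of one admissible pair for each $y$. It replaces \eqref{eq:T} by a nonnegative integer matrix $A$. Let $\rho_y(A)$ be the spectral radius of $A$ restricted to the indices reachable from $y$ in the directed graph of $A$.

\begin{lemma}\label{lem:growth}
Let $b$ be stable, $h=|\cI_b|$ and $y\in\cI_b$.
\begin{itemize}
\item[(i)] There is $\Lambda<2$, depending only on $T_b$, such that $\frac12 2^{w/h}\le(T_b^w\one)_y\le2\Lambda^w$ for all $w\ge0$.
\item[(ii)] The limit $\lambda(b,y)\triangleq\lim_w(T_b^w\one)_y^{1/w}$ exists and equals the minimum of $\rho_y(A)$ over all selections. It is a weak Perron number in $(1,2)$ of degree at most $h$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:growth} contains the proof. We abbreviate $\lambda(b)\triangleq\lambda(b,0)$. In the following five-level examples, $x_1\ge x_2\ge x_3\ge x_4$ are the coordinates of a vector, listed in increasing order of $y$.

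\begin{example}\label{ex:half}
Let $\cL=\{0,\pm1,\pm2\}$ and $Q(s)=\lceil s/2\rceil$ for $s=0,\ldots,4$. Both $1$ and $2$ are stable, and
\begin{multline*}
T_2x=\bigl(x_1+x_2,\ (x_1+x_4)\wedge(x_2+x_3),\\
x_1\wedge(x_2+x_4)\wedge2x_3,\ x_3\wedge2x_4\bigr).
\end{multline*}
Let $\lambda\approx1.7549$ be the real root of $\lambda(\lambda-1)^2=1$. Then $x=(1,\lambda-1,\lambda^{-1},\lambda^{-2})$ satisfies $T_2x=\lambda x$, so $\lambda(2)=\lambda$.
\end{example}

\begin{example}\label{ex:root}
Let $\cL=\{0,\pm1,\pm3\}$, $Q(2)=0$, $Q(3)=1$ and $Q(4)=3$. The only stable level is $3$, and
$$T_3x=(x_1+x_2,\ x_1+x_3,\ x_2\wedge2x_4,\ x_3\wedge2x_4).$$
The last two coordinates at most double in two steps, and $T_3x\ge\sqrt2\,x$ for $x=(2,2,\sqrt2,1)$. Hence $\lambda(3)=\sqrt2$. The first two coordinates follow the Fibonacci recursion with a forcing term of order $2^{w/2}$, so $\lambda(3,-1)=\phi$.
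\end{example}

\section{Arbitrary-Quantizer Case}

\subsection{Limit Levels and Rate of Polarization}

We begin with the behavior near a stable level. The proof, in Appendix~\ref{app:trap}, is a vector form of the logarithmic recursion used in \cite{ArikanTelatar,IT}.

\begin{lemma}\label{lem:trap}
Let $b$ be stable and $\eta>0$. There is $\delta>0$, depending only on $T_b$ and $\eta$, with the following property. If $\mu(b)>1-\delta$, then on an event of probability at least $1-\eta$ we have $\mu_n(b)\to1$. If $\mu$ is also noisy, then on the same event
\begin{equation}\label{eq:order}
-\log\mu_n(Y\le y)=\Theta\bigl((T_b^{w_n}\one)_y\bigr),\quad y\in\cI_b.
\end{equation}
\end{lemma}

The next theorem shows that this local description covers every trajectory that does not become useless.

\begin{theorem}\label{thm:main}
For every quantizer and every noisy channel, almost surely $\mu_n\to\Delta_B$ for a random level $B$ that is zero or stable. On $\{B=b\}$ with $b>0$, relation \eqref{eq:order} holds almost surely, with constants depending on the sample path. In particular, on this event
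$$\tfrac1n\log\bigl(-\log P_e(\mu_n)\bigr)\to\tfrac12\log\lambda(b).$$
\end{theorem}

\begin{proof}
For a barrier $b$, let $G_n(b)=\mu_n(|Y|>b)$. The updates give $G^-=G^2$ and $G^+\le2G-G^2$. So $G_n(b)$ is a bounded supermartingale and converges almost surely. (For $b=0$ this argument appears in \cite{HU,IT}.)

Let $\Omega$ be the nonempty compact set of limit points of $(\mu_n)$. By the conditional Borel--Cantelli lemma, almost surely every set in a countable base of open sets that is visited infinitely often is also visited infinitely often just before a $+$, and just before a $-$. Both updates are continuous, so $\Omega$ is invariant under both.

Take $\nu\in\Omega$, and let $c$ be the least magnitude in its support. Apply $-$ repeatedly. The magnitude tends to $c$ and the mean of the sign is squared at each step, so the laws converge to $\Delta_c$ or to $\frac12(\Delta_c+\Delta_{-c})$. In the second case one $+$ step creates an atom at zero, and further $-$ steps lead to $\Delta_0$. Thus $\Omega$ contains a point mass at a nonnegative level. On point masses, $+$ acts by the monotone map $c\mapsto Q(2c)$ of a finite set. Hence $\Delta_b\in\Omega$ for some $b\ge0$ with $Q(2b)=b$, and therefore $G_n(b)\to0$. If $b=0$, this says $\mu_n\to\Delta_0$.

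Suppose that $b>0$ is not stable, so that $Q(b+y)\le y$ for some level $0\le y<b$. Then $y$ is a barrier. So $H_n=\mu_n(|Y|\le y)$ converges, and its limit is zero because $\Delta_b\in\Omega$. If one input has magnitude at most $y$ and the other at most $b$, then $|Y^+|\le y$. With $G=G_n(b)$, we get
$$H^-=H(2-H),\qquad H^+\ge H(2-2G-H).$$
Thus $H_{n+1}\ge\frac32H_n$ for all large $n$. But noisiness gives $H_n\ge\mu_n(0)>0$ from the first $+$ step on. This contradicts $H_n\to0$.

Finally let $b$ be stable, and let $\cE$ be the event that $\mu_n\to\Delta_b$ and \eqref{eq:order} holds. Shifting $w$ by a constant changes $T_b^w\one$ by a bounded factor. So Lemma~\ref{lem:trap} gives $\bP(\cE|\cF_n)\ge\frac12$ whenever $\mu_n(b)$ is close enough to $1$, which happens infinitely often if $\Delta_b\in\Omega$. By L\'evy's zero--one law, $\cE$ holds almost surely on $\{\Delta_b\in\Omega\}$. The last claim follows from Lemma~\ref{lem:growth}, since $w_n/n\to\frac12$ and $P_e(\mu_n)$ is within a factor $2$ of $\mu_n(Y\le0)$.
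\end{proof}

With three levels, wrong signs and erasures have the same exponent \cite{IT}. This does not extend to all quantizers: by \eqref{eq:order}, in Example~\ref{ex:root} their exponents are $\frac12\log\phi$ and $\frac14$, respectively.

\subsection{Block Error Probability}

Let $\pi(b)=\bP(\mu_n\to\Delta_b)$ and $\gamma=1-\pi(0)$. For a noisy channel, $\gamma\le\bE[G_1(0)]<1$. Define
$$\Gamma(\lambda)\triangleq\sum_{b\text{ stable}:\ \lambda(b)\ge\lambda}\pi(b).$$

\begin{corollary}\label{cor:block}
Let $\mu$ be noisy. If $R>\gamma$, then $P_B(N,R)$ does not tend to zero. If $0<R<\gamma$ is not one of the finitely many values of $\Gamma$, then
$$P_B(N,R)=2^{-N^{\frac12\log\lambda^*+o(1)}},\quad\lambda^*=\max\{\lambda:\Gamma(\lambda)>R\}.$$
\end{corollary}

\begin{proof}
A block error is the union of the genie-aided bit errors \cite{Arikan}. Hence $P_B(N,R)$ lies between the $\lceil NR\rceil$-th smallest of the $N$ values of $P_e(\mu_n)$ and $N$ times that value. On $\{B=0\}$ we have $P_e(\mu_n)\to\frac12$, which gives the first claim. The almost sure limit of $\frac1n\log(-\log P_e(\mu_n))$ is at least $\frac12\log\lambda^*$ with probability greater than $R$, and exceeds it with probability less than $R$. This gives the second claim.
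\end{proof}

Two steps already occur in Example~\ref{ex:half}. Take a binary symmetric channel with labels $\pm2$ and small crossover probability $\epsilon$. Lemma~\ref{lem:trap} gives $\pi(2)>0$. After two $+$ steps, level $1$ has mass $4\epsilon+O(\epsilon^2)$ and the nonpositive levels have mass $O(\epsilon^2)$. A further $\lfloor\frac32\log\frac1\epsilon\rfloor$ steps of type $-$ bring the law within $o(1)$ of $\Delta_1$, so $\pi(1)>0$ too. The next theorem gives $\lambda(1)=\phi$. The exponent is therefore about $0.406$ for $R<\pi(2)$, and about $0.347$ for $\pi(2)<R<\gamma$.

\subsection{Rounding and Saturation}

A quantizer that rounds and clips satisfies $Q\circ Q=Q$, whatever the number and spacing of its levels. Its largest value, if positive, is stable.

\begin{theorem}\label{thm:golden}
If $b$ is stable and $Q(b)=b$, then $((T_b^w\one)_0)_{w\ge0}$ is the Fibonacci sequence $1,1,2,3,5,\ldots$, and $\lambda(b)=\phi$. If $Q\circ Q=Q$, the channel is noisy and $0<R<\gamma$, then
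\begin{multline*}
\log\bigl(-\log P_B(N,R)\bigr)\\
=\frac{\log\phi}2\Bigl(n+\sqrt n\,\Phi^{-1}(1-R/\gamma)\Bigr)+o(\sqrt n),
\end{multline*}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{proof}
Let $a$ equal $x$ on the negative levels and $z$ on the other levels of $\cI_b$, where $z\le x\le2z$. Call $a_u+a_v$ the cost of $(u,v)$.

A pair admissible for $y<0$ has a negative sum. It contains a negative level and does not contain $b$, so it costs at least $x+z$. The pair $(-b,0)$ attains this cost, since $Q(-b)=-b$.

Consider a pair admissible for $y\ge0$. If it contains $b$, its other entry is negative because $Q(b)=b$, and it costs $x$. Otherwise it costs at least $2z\ge x$. The pair $(b,-b)$ is admissible. So $T_b$ maps $(x,z)$ to $(x+z,x)$, which preserves $z\le x\le2z$. This proves the first claim.

If $Q\circ Q=Q$, every stable level $b=Q(2b)$ satisfies $Q(b)=b$. Hence $\log(-\log P_e(\mu_n))=w_n\log\phi+O(1)$ almost surely on $\{B>0\}$. This event can be approximated by events in $\cF_m$, so it is asymptotically independent of $(w_n-n/2)/\sqrt n$. By the central limit theorem, the probability that $\log(-\log P_e(\mu_n))$ exceeds $\frac{\log\phi}2(n+t\sqrt n)$ tends to $\gamma(1-\Phi(t))$. We conclude as in Corollary~\ref{cor:block}.
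\end{proof}

The last step follows the analysis of exact decoding in \cite{HMTU}, where $2$ and the capacity appear in place of $\phi$ and $\gamma$.

\section{Prescribed-Exponent Case}

We now show that Theorem~\ref{thm:main} gives all the restrictions on exponents. Fix a weak Perron number $\lambda\in(1,2)$. The first step expresses multiplication by $\lambda$ through additions of two terms, in the spirit of state splitting \cite{Marcus}.

\begin{lemma}\label{lem:set}
There is a finite set $\cA\subset(0,1]$ containing $1$ such that every $\alpha\in\cA$ satisfies
\begin{equation}\label{eq:split}
\lambda\alpha=\alpha'+\alpha''\quad\text{for some }\alpha',\alpha''\in\cA\cup\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lind's theorem and passage to an irreducible block, $Av=\lambda v$ for a nonnegative integer matrix $A$ and a positive vector $v$. The row sums of $A^m$ are $O(\lambda^m)$, so they are at most $2^m$ for some $m\ge1$. Let $\cA_j$ consist of the numbers $\lambda^{-j}\sigma$, where $\sigma$ is a sum of between $1$ and $2^j$ entries of $v$, with repetition allowed. If $j\ge1$ and $\alpha\in\cA_j$, then $\lambda\alpha$ is a sum of one or two elements of $\cA_{j-1}$. Also $\cA_0\subset\cA_m$, since $v=\lambda^{-m}A^mv$. Rescale $\cA_1\cup\cdots\cup\cA_m$ to have maximum $1$.
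\end{proof}

\begin{lemma}\label{lem:block}
There is a quantizer $Q_\lambda$, with levels in $[-1,1]$ that include $1-\cA$, such that
\begin{itemize}
\item[(a)] $\lambda(1-Q_\lambda(u+v))\le(1-u)+(1-v)$ for all levels $u,v$;
\item[(b)] $Q_\lambda((1-\alpha')+(1-\alpha''))=1-\alpha$ in each relation \eqref{eq:split};
\item[(c)] $Q_\lambda(s)=1$ for $s\ge2$, and $Q_\lambda(2y)<y$ for levels $0<y<1$.
\end{itemize}
Its only stable level is $1$, and $\lambda(1)=\lambda$.
\end{lemma}

\begin{proof}
Enlarge $\cA\cup\{0\}$ to a finite set $\cA'\subset[0,1]$ that has gaps at most $4/\lambda-2$ and is closed under $\alpha\mapsto1\wedge(2\alpha/\lambda)$. This is possible because $\lambda<2$. Take the levels $\pm(1-\cA')$, and put $\psi(s)=1-(2-s)/\lambda$. For $s\ge0$, let $Q_\lambda(s)$ be the least nonnegative level that is at least $\psi(s)\wedge1$. Since $\psi(0)<0$, this extends to an odd function. Properties (b) and (c) follow directly.

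Property (a) follows if $Q_\lambda\ge\psi$ on $[-2,2]$. On $[0,2]$ this holds by definition. For $0\le s\le2$, the bound on the gaps gives
$$Q_\lambda(s)\le0\vee\bigl(\psi(s)+4/\lambda-2\bigr)=\frac{2+s}\lambda-1=-\psi(-s),$$
which is the required inequality at $-s$.

By (a) and (c), level $1$ is stable and no other level is. Let $c_y=1-y$, a positive vector on $\cI_1$. Property (a) gives $T_1c\ge\lambda c$. By (b) and induction on $w$, we have $(T_1^wc)_y\le\lambda^wc_y$ for all $y\in1-\cA$, a set that contains $0$. Hence $(T_1^wc)_0=\lambda^w$, and $\lambda(1)=\lambda$.
\end{proof}

With Lemma~\ref{lem:trap}, this realizes $\lambda$ on sufficiently good channels. To handle other channels, we let the size of a message record the number of $+$ steps taken so far. Given integers $k,L\ge1$, put $M=2^{k+2}L$ and
$$\cS_t=M^{k-t}\{1,\ldots,2^tL\}\quad(0\le t<k),\qquad\cS_k=\{1\}.$$
Add the sets $\pm\cS_t$ to the levels of $Q_\lambda$. Define $Q_{\lambda,k,L}(s)=Q_\lambda(s)$ for $0\le s<M^2$. For $s\ge M^2$, let it be the largest element of $\bigcup_t\cS_t$ not exceeding $s/M$. Extend it to an odd function.

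This quantizer has two useful properties. First, let $s$ be a sum of two elements of $\pm\cS_t\cup\{0\}$. It is mapped to $s/M\in\pm\cS_{t+1}\cup\{0\}$ if $t\le k-2$, and to $\sign(s)$ if $t=k-1$. Second, $1\le Q_{\lambda,k,L}(2y)<y$ for every level $y>1$. So $1$ remains the only stable level, and $T_1$ does not depend on $k$ or $L$.

Let $R_{\rm ms}(\mu)$ be the supremum of the rates at which $P_B(N,R)\to0$ when $Q$ is replaced by the identity in \eqref{eq:update}. It is positive if $\mu(y)\ge\mu(-y)$ for all $y>0$, with one inequality strict \cite[Theorem~1]{CTS}.

\begin{theorem}\label{thm:one}
Let $\mu$ be a noisy channel with integer labels, let $0<R<R_{\rm ms}(\mu)$, and let $\lambda\in(1,2)$ be a weak Perron number. There is a quantizer with a single stable level, with $\gamma>R$, and with
$$P_B(N,R)=2^{-N^{\frac12\log\lambda+o(1)}}.$$
\end{theorem}

\begin{proof}
Choose $R'<R_{\rm ms}(\mu)$ and $\eta\in(0,1)$ with $(1-\eta)R'>R$. Take $\delta$ from Lemma~\ref{lem:trap} for $Q_\lambda$ and $\eta$. Let $F_n$ be the probability of a nonpositive message in the unquantized min-sum process. Then $\liminf_n\bP(F_n<\delta/2)\ge R'$, and a $+$ step at most doubles $F_n$.

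Call $k$ \emph{good} if $F_n<\delta$ just after the $k$-th $+$ step. The number of good $k\le w_m$ is at least the number of $n<m$ with $F_n<\delta/2$ and $S_{n+1}=+$. Its mean is therefore at least $(R'-o(1))m/2$. Since $\bE|w_m-m/2|=o(m)$, it follows that $\sup_k\bP(k\text{ good})\ge R'$. Fix $k$ with $(1-\eta)\bP(k\text{ good})>R$.

Let $L$ bound the magnitudes of the labels. Multiply the labels by $M^k$ and use $Q_{\lambda,k,L}$; equivalently, keep the labels and rescale this quantizer. Just after the $k$-th $+$ step, the message is the sign of the unquantized message. If $k$ is good, level $1$ then has mass above $1-\delta$. Lemma~\ref{lem:trap} gives $\pi(1)>R$, and Corollary~\ref{cor:block} applies.
\end{proof}

Placing several such quantizers at widely separated scales gives the full converse to Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:all}.

\begin{theorem}\label{thm:all}
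Let $\lambda_1<\cdots<\lambda_r$ be weak Perron numbers in $(1,2)$, and let $p_1,\ldots,p_r>0$ have sum less than $1$. There are a quantizer with exactly $r$ stable levels $b_1,\ldots,b_r$ and a noisy channel, labeled by its true LLRs, such that $\lambda(b_i)=\lambda_i$ and $\pi(b_i)=p_i$ for all $i$.
\end{theorem}

Consequently, apart from their values at jumps, the curves of exponent against rate for the decoders \eqref{eq:update} on noisy channels are known exactly. They are the nonincreasing functions on an interval $(0,\gamma)$, $\gamma<1$, that take finitely many values, each of the form $\frac12\log\lambda$ with $\lambda\in(1,2)$ a weak Perron number.

The min-sum rule is used in an essential way: near a stable level, a $-$ step changes every lower tail probability by a bounded factor. Other quantizations of $\boxplus$ need not have this property, and we do not determine their exponents.

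\appendix

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Write $T=T_b$. Let $r(y)\in\{0,\ldots,h\}$ be the rank of the level $y$ in $\cL\cap[-b,b]$, so that $r(-b)=0$ and $r(b)=h$.

(i) Put $\theta=2^{1/h}$ and $e_y=\theta^{-r(y)}\in(\frac12,1]$ for $y\in\cI_b$. Let $(u,v)$ be admissible for $y$. If $u,v<b$, then $e_u+e_v\ge2\theta^{1-h}=\theta\ge\theta e_y$. If $v=b$, then $u<Q(b+u)\le y$ by \eqref{eq:stable}, so $e_u\ge\theta e_y$. Hence $Te\ge\theta e$, which gives the lower bound.

Let $y'$ be the level following $y$. Condition \eqref{eq:stable} at $-y'$ and oddness give $Q(y'-b)<y'$. Thus $(-b,y')$ is admissible for $y$. Put $f_y=1-3^{r(y)-h}$, which lies in $[\frac23,1)$ on $\cI_b$ and vanishes at $b$. Then
$$(Tf)_y\le f_{-b}+f_{y'}<2-3\cdot3^{r(y)-h}<2f_y.$$
So $Tf\le\Lambda f$ for some $\Lambda<2$, which gives the upper bound.

(ii) For a selection $A$, the number $(A^w\one)_y$ counts the walks of length $w$ from $y$. By Perron--Frobenius theory its $w$-th root tends to $\rho_y(A)$. Put $\lambda=\min_A\rho_y(A)$. Since $T^w\one\le A^w\one$ for each $A$, the upper limit of $(T^w\one)_y^{1/w}$ is at most $\lambda$.

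Fix $0<\kappa'<\kappa<\lambda$. Define $V^0=0$ and $V^{m+1}=\one+\kappa^{-1}TV^m$. These vectors increase to a limit $V$, possibly with infinite entries, that satisfies $V=\one+\kappa^{-1}TV$. Choose a selection $A$ that attains all the minima in $TV$. Iterating gives $V\ge\sum_w\kappa^{-w}A^w\one$, so $V_y=\infty$ because $\rho_y(A)>\kappa$.

Let $\cJ=\{u:V_u=\infty\}$, and let $x^m$ equal $V^m$ on $\cJ$ and zero elsewhere. The discarded entries are bounded uniformly in $m$. Hence, for a constant $C$ and all $u\in\cJ$,
$$(Tx^m)_u\ge(TV^m)_u-C\ge\kappa x^m_u-\kappa-C.$$
Since $x^m\to\infty$ on $\cJ$, we get $Tx^m\ge\kappa'x^m$ for some $m$ with $x^m_y>0$. So the lower limit of $(T^w\one)_y^{1/w}$ is at least $\kappa'$, and the limit is $\lambda$. By (i), $1<\lambda<2$. Finally, $\lambda$ is the spectral radius of a nonnegative integer matrix of order at most $h$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

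Write $T=T_b$, $h=|\cI_b|$, $F_y=\mu(Y\le y)$ and $G=\mu(|Y|>b)$. Let $y\in\cI_b$. We always have $Y^-\ge Y\wedge Y'$, and $Y^-\le y$ holds when $Y\le y$ and $Y'=b$. With maxima over the pairs admissible for $y$, we obtain
\begin{gather*}
\mu(b)F_y\le F_y^-\le2F_y,\\
\max F_uF_v\le F_y^+\le2G+(h+1)^2\max F_uF_v.
\end{gather*}
Put $a_y=-\log F_y$ on $\cI_b$, $g=-\log G$ and $c=\log(2+(h+1)^2)>2$, allowing the value $\infty$ for $a_y$ and $g$. Then
\begin{equation}\label{eq:low}
\begin{gathered}
a^-\ge a-c\one,\qquad a^+\ge(Ta\wedge g\one)-c\one,\\
g^-=2g,\qquad g^+\ge g-1.
\end{gathered}
\end{equation}
An admissible pair contains $b$ at most once. So if $\mu(b)\ge\frac12$, we also have
\begin{equation}\label{eq:up}
a^-\le a+\one,\qquad a^+\le Ta+\one.
\end{equation}

Since $\Lambda<2$, there is $\epsilon\in(0,\frac12)$ with $2^{1/2-\epsilon}\ge\Lambda^{1/2+\epsilon}$. By the strong law of large numbers, there is $K$ such that
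$$|w_n-n/2|\le\epsilon n+K\quad\text{for all }n$$
with probability at least $1-\eta$. We work on this event, and write $a^n,g_n$ for the values at $\mu_n$. Put $\tau_n=\min_y(T^{w_n}\one)_y\ge1$. By Lemma~\ref{lem:growth}(i), the sums $\sum_n1/\tau_n$ and $\sum_n2^{-(n-w_n)}$ are at most a constant $\Sigma\ge1$ that depends only on $T$ and $\eta$. Let $C=c\Sigma$.

The last two relations in \eqref{eq:low} give $g_n\ge2^{n-w_n}(g_0-\Sigma)$. Both $g_0$ and the entries of $a^0$ are at least $\log(1/\delta)$. By the choice of $\epsilon$ and Lemma~\ref{lem:growth}(i), a small enough $\delta$ therefore ensures
$$a^0\ge2C\one,\qquad g_n\one\ge2C\,T^{w_n+1}\one\quad\text{for all }n.$$
Induction on $n$ in \eqref{eq:low} now yields
$$a^n\ge\Bigl(2C-c\sum_{t=1}^n\frac1{\tau_t}\Bigr)T^{w_n}\one\ge C\,T^{w_n}\one.$$
Hence $1-\mu_n(b)\le2\cdot2^{-C\tau_n}$. This is at most $\frac12$ and tends to zero.

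If $\mu$ is noisy, then $\mu(-b)>0$, so $a^0$ is finite. Induction in \eqref{eq:up} gives $a^n\le(\max_ya^0_y+\Sigma)\,T^{w_n}\one$, which completes \eqref{eq:order}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\emph{Step 1: the quantizer.} Fix $k$, to be chosen in Step~3. Take each $Q_{\lambda_j,k,1}$ to be constant near every sum of two of its levels. For large $K$, put
$$Q_j(s)=K^jQ_{\lambda_j,k,1}(s/K^j),\qquad b_j=K^j.$$
Call the nonzero levels of $Q_j$ \emph{block} $j$. Block $0$ is $\{0\}$, and $b_0=0$. For large $K$, the magnitudes in each block exceed those in all lower blocks. Let $Q^{(i)}$ be the odd function equal to $\max_{j\ge i}Q_j$ on $[0,\infty)$. Our quantizer is $Q=Q^{(1)}$, with the union of the blocks as its level set.

Let $C_i$ send the levels in blocks below $i$ to zero and fix all other levels. This map is odd and nondecreasing, so it commutes with the min-sum rule. We claim that for large $K$ and all levels $u,v$,
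\begin{equation}\label{eq:collapse}
C_iQ(u+v)=Q^{(i)}(C_iu+C_iv).
\end{equation}
The left side equals $Q^{(i)}(u+v)$. So it suffices to compare the values of $Q_j$, $j\ge i$, at the two sums when, say, $v$ lies below block $i$. After division by $K^j$, both sums have the same limit as $K\to\infty$. This limit is either a level of $Q_{\lambda_j,k,1}$ or $\pm\infty$, and that quantizer is constant near it. This proves \eqref{eq:collapse}.

If $u,v$ lie in blocks at most $i$, the terms with $j>i$ vanish for large $K$, and so
\begin{equation}\label{eq:own}
C_iQ(u+v)=Q_i(C_iu+C_iv).
\end{equation}

\emph{Step 2: stable levels and growth.} A stable level $y$ in block $i$ satisfies $Q_i(2y)=y$ by \eqref{eq:own}, so $y=b_i$. Conversely $Q(2b_i)=b_i$, and for $0\le y<b_i$ we have $C_iQ(b_i+y)>C_iy$. Thus $b_i$ is stable.

Fix $i$ and write $T=T_{b_i}$. By \eqref{eq:own} and Lemma~\ref{lem:block}(a), the positive vector $c_y=1-C_iy/b_i$ satisfies $Tc\ge\lambda_ic$. Hence $\lambda(b_i)\ge\lambda_i$.

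For the reverse inequality, put $x^w=T^w\one$, with $x^w_{b_i}=0$. Call a level $y\in[0,b_i]$ \emph{slow} if $\limsup_w(x^w_y)^{1/w}\le\lambda_i$. The level $b_i$ is slow, and we must show that $0$ is slow. Let $t_j$ be the largest level of block $j$.

Suppose that $b_j$ is slow, where $1\le j\le i$. Let $\cA$ be the set of Lemma~\ref{lem:set} for $\lambda_j$. Put $\ell(\alpha)=b_j(1-\alpha)$ for $\alpha<1$, and $\ell(1)=t_{j-1}$. By \eqref{eq:own} and Lemma~\ref{lem:block}(b), in each relation \eqref{eq:split} the pair $(\ell(\alpha'),\ell(\alpha''))$ is admissible for $\ell(\alpha)$. At most one of $\alpha',\alpha''$ is zero. Therefore $m_w=\max_{\alpha\in\cA}x^w_{\ell(\alpha)}/\alpha$ satisfies
$$m_{w+1}\le\lambda_jm_w+x^w_{b_j}/\min\cA.$$
Since $\lambda_j\le\lambda_i$, the level $t_{j-1}$ is slow.

If $y$ is slow, so is $Q(2y)$, because $x^{w+1}_{Q(2y)}\le2x^w_y$. For $j>1$, iterating $y\mapsto Q(2y)$ from $t_{j-1}$ reaches $b_{j-1}$, which is thus slow. By descending induction on $j$, the level $t_0=0$ is slow. Hence $\lambda(b_i)=\lambda_i$.

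\emph{Step 3: approximate masses.} Put $p_0=1-\sum_{i\ge1}p_i$ and $\eta=\min_{i\ge0}p_i/(3r)$. There is $\delta>0$, independent of $k$ and $K$, such that for all laws $\mu$ and $0\le i\le r$,
\begin{equation}\label{eq:uniform}
\mu(b_i)>1-\delta\quad\Longrightarrow\quad\pi(b_i)\ge1-\eta.
\end{equation}
For $i\ge1$, apply Lemma~\ref{lem:trap} to the messages $C_iY$. By \eqref{eq:collapse} they evolve under $Q^{(i)}$, whose map at $b_i$ is the map $T_1$ of $Q_{\lambda_i}$. For $i=0$, use the supermartingale $G_n(0)$, whose limit lies in $\{0,1\}$ because it is squared infinitely often.

For a probability vector $q=(q_0,\ldots,q_r)$, let $\mu^q=\sum_iq_i\Delta_{e_i}$, where $e_0=0$ and $e_i=K^iM^k$. Start the process at $\mu^q$. By \eqref{eq:own}, up to and including the $k$-th $+$ step, a message that has undergone $t$ steps of type $+$ is zero or lies in some $K^i\cS_t$. Its block index $I$ evolves by $I^+=I\vee I'$ and $I^-=I\wedge I'$. Just after the $k$-th $+$ step, the message equals $b_I$.

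Under these index updates, each tail $X=\Pr(I\ge i)$ follows the erasure-channel recursion $X^+=2X-X^2$, $X^-=X^2$. So $X$ is a martingale. The conditional mean of $\sqrt{X(1-X)}$ is multiplied at each step by
$$\tfrac12\Bigl(\sqrt{X(1+X)}+\sqrt{(1-X)(2-X)}\Bigr)\le\tfrac{\sqrt3}2.$$
The $k$-th $+$ step occurs at a time at least $k$, so at that time $\bE\sqrt{X(1-X)}\le(\sqrt3/2)^k$. Thus, uniformly in $q$, the law of $I$ is then close to a point mass with high probability, while its mean is still $q$. For large $k$, the mass at $b_i$ exceeds $1-\delta$ with probability at least $q_i-\eta$, for all $q$ and $i$. Fix such a $k$, and then $K$. By \eqref{eq:uniform}, the channel $\mu^q$ has $\pi(b_i)\ge q_i-2\eta$ for $0\le i\le r$.

\emph{Step 4: exact masses.} Implication \eqref{eq:uniform} holds for every $\eta'\in(0,1)$ in place of $\eta$, with some $\delta(\eta')>0$. Hence
$$\pi(b_i)=\sup_{\eta',n}\,(1-\eta')\,\bP\bigl(\mu_n(b_i)>1-\delta(\eta')\bigr).$$
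Each term is a lower semicontinuous function of the initial law, so $\pi(b_i)$ is one too.

Define the noisy channel $\mu^{q,\xi}$ by giving mass $q_0$ to $0$ and mass $q_i/(1+\exp(\mp\xi e_i))$ to $\pm e_i$ for $i\ge1$. It tends to $\mu^q$ uniformly in $q$ as $\xi\to\infty$. Let $f_i(q)$ be its value of $\pi(b_i)$. By lower semicontinuity and compactness of the simplex, we can fix a finite $\xi$ such that $f_i(q)>q_i-3\eta$ for all $q$ and $i$.

By Theorem~\ref{thm:main}, $\sum_{i=0}^rf_i=1$. This has two consequences. The lower semicontinuous functions $f_i$ are continuous, and $f_i(q)\le q_i+3r\eta\le q_i+p_i$. So $q\mapsto p+q-f(q)$ is a continuous map of the simplex into itself. Brouwer's theorem gives a fixed point, at which $f(q)=p$.

The natural-logarithm LLR of the output $y$ of $\mu^{q,\xi}$ is $\xi y$. Rescaling the labels and the quantizer by $\xi$ completes the proof.\hfill$\square$

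\end{document}
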